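# Copy the Goal, Not the Moves: Provably Minimax-Optimal Imitation of a Rational Expert without Compounding Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning in an episodic Markov decision process (MDP) with known dynamics. The learner sees $N$ trajectories of an expert and never sees a reward. For a deterministic expert, $S$ states and horizon $H$, the best known fast rate is $SH^{3/2}/N$, and the exponent $3/2$ is necessary when the expert is arbitrary. Rajaraman et al. (2021a) showed that an *optimal* expert is easier to imitate in three-state MDPs with terminal rewards, and left the general case open. We settle it: the minimax rate is $SH/N$ up to logarithmic factors. More generally, one policy matches the expert's value to within $\tilde O(\sqrt{\Delta SH/N}+SH/N)$ for every reward at once, where $\Delta$ is the expert's own suboptimality under that reward. We show that both terms are necessary. The linear dependence on $H$ extends to general function approximation and to quantal response experts. Our algorithms score each candidate reward by the advantage of the observed actions, and the analysis chains these scores along the time axis. The guarantees are statistical: we obtain polynomial running time only for fixed $S$.

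## 1 Introduction

Imitation learning seeks a good policy when the reward is hidden and only demonstrations are available. Its characteristic difficulty is *compounding error* (Ross and Bagnell, 2010): one wrong action, at a state that the data missed, can forfeit the rest of the episode. Suppose there are $S$ states, $H$ steps with rewards in $[0,1]$, and $N$ trajectories of a deterministic expert. Then behavior cloning loses order $SH^2/N$, and no method does better when the dynamics are unknown (Rajaraman et al., 2020).

Knowing the dynamics removes part of this loss. Rajaraman et al. (2020) attain $\min\{SH^{3/2}/N,\,H\sqrt{S/N}\}$ and prove a lower bound of order $SH/N$. Rajaraman et al. (2021a) show that $H^{3/2}/N$ is unavoidable. The expert in their construction, however, need not be any good at the task. For an optimal expert they obtain a better rate in three-state MDPs with terminal rewards. To our knowledge, the gap between $H$ and $H^{3/2}$ has remained open for general MDPs.

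The general-purpose methods above reproduce what the expert *does*. A rational expert also reveals what it *wants*, and this constrains its behavior at states that were never seen. Chen, Wang and Yang (2023) exploit such information in a different problem, where a leader must anticipate a farsighted follower whose reward is hidden. They score a candidate reward by the total advantage it assigns to the observed actions, compare scores through the Bellman equation, and plan pessimistically against the candidates that fit. We bring this approach to imitation.

Three challenges arise. **(a)** The reward is not identifiable. The zero reward, for example, explains every perfectly rational expert. **(b)** A reward has at least $SH$ parameters and its score has scale $H$, so a direct covering argument gives only $SH^2/N$. **(c)** Coarse approximations of the reward have fewer parameters, but the expert is not optimal for them. Their scores fluctuate at the slow rate $N^{-1/2}$.

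For Challenge (a), we seek a policy that is good for all rewards that fit. For Challenge (b), we observe that inside a window of $L$ steps the intermediate rewards move the values by only $O(L)$. At that resolution, a single value function describes the whole window. Each time scale therefore has $SH/L$ parameters acting at magnitude $L$, and costs $SH/N$. For Challenge (c), we show that the *square roots* of the true and coarse scores are close. This lets us truncate the coarse scores without losing the fast rate.

**Our Contributions.** There are three.

- **(i)** For an optimal deterministic expert we attain $\tilde O(SH/N)$, which is minimax optimal up to logarithms (Corollary 5.2 and Theorem 6.2). With function approximation, $S$ is replaced by the complexity of the value class at a *single* step. The same bound holds for quantal response experts (Theorem 5.1).
- **(ii)** For an arbitrary expert we give a tuning-free algorithm whose error adapts to the expert's suboptimality, simultaneously for all rewards (Theorem 6.1). This interpolates between $H/N$ and $H^{3/2}/N$, and the interpolation is tight (Theorem 6.2).
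- **(iii)** Both results follow from a uniform relative deviation bound for sums of advantages (Theorem 4.3). It is a factor of $H$ sharper than parameter counting.

## 2 Related Works

The closest works are Rajaraman et al. (2020, 2021a), from which the problem comes, and Chen et al. (2023), from which the estimator comes.

**Imitation with Known Dynamics.** Matching feature expectations gives $N^{-1/2}$ rates (Abbeel and Ng, 2004; Syed and Schapire, 2007). Rajaraman et al. (2021b) and Swamy et al. (2022) study the $H^{3/2}/N$ rate beyond the tabular case. Xu et al. (2022) obtain horizon-free bounds on a structured family of MDPs. We place no restriction on the dynamics.

**Imitation with Function Approximation.** Foster et al. (2024) bound the error of log-loss cloning of a deterministic expert by the range of the return times $\log|\Pi|/N$, for a policy class $\Pi$. With a separate class at each step, this is quadratic in $H$. In the one-step case, Joshi et al. (2025) obtain fast rates from a finite reward class, with guarantees that degrade with the demonstrator's suboptimality. Theorem 6.1 is of that kind, and its new content is the dependence on the horizon.

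**Inverse Reinforcement Learning and Quantal Response.** The set of rewards that explain an expert goes back to Ng and Russell (2000). Lazzati et al. (2024) estimate our quantity $\Delta(r)$ as a measure of reward compatibility. Planning by minimax regret over rewards appears in Regan and Boutilier (2009). The likelihood of a forward-looking logit agent is due to Rust (1987); see also Ziebart et al. (2010). Chen et al. (2023) analyze it in leader-follower games, a line continued by Zhang (2026) and Bergerault et al. (2026). Our Lemma 4.2 plays the role of their lemma on differences of advantage functions. It is pathwise, and it remains valid at zero temperature.

**Technical Tools.** Sums of advantages were used as unbiased performance estimators by Zinkevich et al. (2006). Chaining is due to Dudley (1967). Lemma A.1 is a variant of the self-normalized inequalities of Bercu and Touati (2008).

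## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbol $\tilde O$ suppresses logarithmic factors.

### 3.1 Episodic MDP and Rational Experts

The state and action spaces are finite, of sizes $S$ and $A\ge2$. An episode starts at $s_1\sim\rho$ and moves by $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ for $h\in[H]$. We write $P_hf(s,a)$ for the expectation of $f$ at the next state. A reward $r=(r_h)_{h\in[H]}$ takes values $r_h(s,a)\in[0,1]$. Fix a temperature $\lambda\ge0$. The value of a Markov policy $\pi$ is
$$J_r(\pi)=\mathbb E^\pi\sum_{h=1}^H\big[r_h(s_h,a_h)-\lambda\log\pi_h(a_h\mid s_h)\big].$$
The usual imitation problem is the case $\lambda=0$. Let $V^r_{H+1}=0$ and
$$Q_h^r=r_h+P_hV_{h+1}^r,\qquad V_h^r(s)=\lambda\log\sum_a e^{Q_h^r(s,a)/\lambda},\qquad g_h^r(s,a)=V_h^r(s)-Q_h^r(s,a),$$
where $V_h^r(s)=\max_aQ_h^r(s,a)$ if $\lambda=0$. The *gap* $g^r_h$ is the negative advantage. For $\lambda>0$, the optimal policy is the quantal response $\pi_h^r(a\mid s)=e^{-g_h^r(s,a)/\lambda}$.

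Put $\kappa=1+\lambda\log(eA)$. Then
$$0\le V_h^r(s)-\max_aP_hV_{h+1}^r(s,a)\le\kappa, \tag{1}$$
so $V_h^r$ and $g_h^r$ take values in $[0,\kappa H]$.

### 3.2 Learning from Demonstrations: Information Structure and Performance Metrics

**Information Structure.** The learner knows $\rho$, $P$, $\lambda$ and a class $\mathcal R$ of rewards. It observes the states and actions of $N$ independent trajectories of an unknown Markov policy $\pi^E$. The symbols $\mathbb P$ and $\mathbb E$ refer to one expert trajectory, and $\hat{\mathbb E}$ is the average over the data.

**Performance Metrics.** Define
$$\mathrm{SubOpt}_r(\pi)=\max_{\pi'}J_r(\pi')-J_r(\pi),\qquad \Delta(r)=\mathrm{SubOpt}_r(\pi^E).$$
The expert is *rational for $r$* if $\Delta(r)=0$. The learner wants $J_r(\pi^E)-J_r(\hat\pi)$ to be small.

**Definition 3.1 (One-Step Complexity).** Let $d\ge 0$ have the following property. For each $h\in[H]$ there is a set $\mathcal R_h\subseteq\mathcal R$ with $|\mathcal R_h|\le e^d$, such that every $r\in\mathcal R$ has a representative $r^{(h)}\in\mathcal R_h$ with
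$$\|V_h^r-V_h^{r^{(h)}}\|_\infty\le 1/N,\qquad |g_h^r-g_h^{r^{(h)}}|(s_h,a_h)\le1/N\quad\mathbb P\text{-almost surely}.$$

Our algorithms do not need to know $d$. For $\delta\in(0,1)$, set
$$\iota=\log\frac{18A_\lambda HN}{\delta},\qquad \varepsilon_N=c_0\,\kappa\,\iota\,(d+\iota)\log^2(2H)\cdot\frac HN. \tag{2}$$
Here $A_\lambda=A$ for $\lambda>0$, $A_0=2$, and $c_0$ is a sufficiently large universal constant.

## 4 Error Decomposition for Imitation: Learning the Expert's Suboptimality

Imitation reduces to estimating the function $\Delta(\cdot)$ with small *relative* error. This section gives such an estimate.

### 4.1 Performance Difference over a Window

We begin with a standard identity.

**Lemma 4.1 (Performance Difference).** For all $r$ and $\pi$,
$$\mathrm{SubOpt}_r(\pi)=\mathbb E^\pi\sum_{h=1}^H\big[g_h^r(s_h,a_h)+\lambda\log\pi_h(a_h\mid s_h)\big].$$

*Proof.* We have $\mathbb E^\pi g_h^r=\mathbb E^\pi[V_h^r(s_h)-r_h-V^r_{h+1}(s_{h+1})]$, so the right side equals $\mathbb E V_1^r(s_1)-J_r(\pi)$. It is a sum of expected gaps if $\lambda=0$, and $\lambda$ times a sum of Kullback–Leibler (KL) divergences if $\lambda>0$. It is therefore nonnegative, and it vanishes at the greedy or quantal policy. ∎

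Next we approximate the gaps on a window $I=\{p,\dots,q-1\}\subseteq[H]$ by those of a problem with no intermediate rewards. Given a function $U$ of the state, let $U_q=U$ and $U_h(s)=\max_aP_hU_{h+1}(s,a)$ for $h\in I$. Define two nonnegative functions of the trajectory,
$$G_I^r=\sum_{h\in I}g_h^r(s_h,a_h),\qquad X_I^U=\sum_{h\in I}\big[U_h(s_h)-P_hU_{h+1}(s_h,a_h)\big].$$
However long the window is, $X_I^U$ depends only on the single function $U$.

**Lemma 4.2 (Window Comparison).** Let $H\ge2$. Let $U$ take values in $[0,\kappa H]$ and satisfy $\|U-V_q^r\|_\infty\le1$. For every expert and every $y\ge1$,
$$\mathbb P\Big[\big(\sqrt{X_I^U}-\sqrt{G_I^r}\big)^2>32\kappa|I|\,y\Big]\le6He^{-y}.$$
If $|I|=1$, then also $|X_I^U-G_I^r|\le4\kappa$ on every trajectory.

*Proof.* The proof is in Appendix A.1. ∎

### 4.2 Learning from the Expert's Actions via MLE

Following Chen et al. (2023), we score a reward by
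$$\mathcal L(r)=\hat{\mathbb E}\sum_{h=1}^Hg_h^r(s_h,a_h).$$
For $\lambda>0$ this is $\lambda$ times the average negative log-likelihood of the actions. By Lemma 4.1,
$$\hat\Delta(r)=\mathcal L(r)+\lambda\,\hat{\mathbb E}\sum_{h=1}^H\log\pi_h^E(a_h\mid s_h)$$
is an unbiased estimate of $\Delta(r)$. Its second term is unknown to the learner, but does not depend on $r$ and vanishes at $\lambda=0$.

**Theorem 4.3 (Uniform Relative Deviation).** For every expert, with probability at least $1-\delta$,
$$|\hat\Delta(r)-\Delta(r)|\le\sqrt{\varepsilon_N\,\Delta(r)}+\varepsilon_N\qquad\text{for all }r\in\mathcal R.$$

*Proof.* The proof is in Appendix B. ∎

**Why Rationality Helps.** Suppose that at each step the agent reaches, with probability about $1/N$, a fork between the same two absorbing tracks. The data miss a constant fraction of the forks. An arbitrary expert may choose independently at each of them, which leaves an uncertainty of $\sqrt H\cdot H/N$ in its value. An optimal expert follows the sign of the difference between the values of the tracks, and this difference moves by at most one per step. A fork where a mistake costs $L$ thus has about $L$ neighbors with the same answer, and some of them are observed. Theorem 4.3 establishes this effect for arbitrary dynamics.

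## 5 Imitation with Rational Expert

A reward that minimizes $\mathcal L$ may be uninformative, so we do not plan for a point estimate. We guard against all rewards, discounting each by its score.

> **Algorithm 1: Pessimistic Imitation**
>
> 1. Form the score $\mathcal L(\cdot)$ from the data.
> 2. Output $\hat\pi\in\arg\min_\pi\ \sup_{r\in\mathcal R}\ \{\mathrm{SubOpt}_r(\pi)-2\mathcal L(r)\}$.

The minimum exists, because the objective is lower semicontinuous on the compact set of Markov policies.

**Theorem 5.1 (Suboptimality for Pessimistic Imitation).** For every $\lambda\ge0$ and every expert, with probability at least $1-\delta$,
$$\mathrm{SubOpt}_r(\hat\pi)\le3\Delta(r)+6\varepsilon_N\qquad\text{for all }r\in\mathcal R.$$
In particular, $J_r(\pi^E)-J_r(\hat\pi)\le6\varepsilon_N$ for every $r\in\mathcal R$ for which the expert is rational.

*Proof.* The proof is in Appendix C.1. ∎

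### 5.1 Imitation for Tabular MDP

Let $\lambda=0$, let $\mathcal R$ contain all rewards, and let the expert be deterministic. Definition 3.1 then involves $S$ values and at most $S$ gaps per step, all in $[0,H]$. Partitioning this cube into cells of side $1/N$ allows $d=2S\log(1+HN)$. We obtain the answer to the open problem.

**Corollary 5.2 (No Compounding Error).** If a deterministic expert is optimal for the true reward $r$, then with probability at least $1-\delta$,
$$J_r(\pi^E)-J_r(\hat\pi)=O\Big(\frac{SH}{N}\,\log^2(2H)\,\log^2\frac{2HN}{\delta}\Big).$$

The corollary also covers a terminal reward in $[0,1]$ that depends on the final state. Repeat that state for $H$ more steps, pay the terminal reward at each of them, and divide the bound by $H$. The error is $\tilde O(S/N)$. Up to logarithms, this extends the three-state theorem of Rajaraman et al. (2021a) to any number of states.

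Appendix C.4 attains the rate of Corollary 5.2 in time polynomial in $A$ and $(HN)^S$.

### 5.2 Imitation with General Function Class

Theorem 5.1 depends on the state space only through $d$. For example, take features $\phi_h(s,a)$ in the unit ball of $\mathbb R^{d_\phi}$. Let $\mathcal R$ consist of the rewards for which $Q_h^r=\langle\phi_h,\vartheta_h\rangle$ with $\|\vartheta_h\|_2\le B_\phi$ at every step. Values are 1-Lipschitz and gaps are 2-Lipschitz in $\vartheta_h$, so we may take $d=d_\phi\log(1+4B_\phi N)$. Linearity of the optimal $Q$-function alone therefore gives the rate $\tilde O((1+\lambda)d_\phi H/N)$, even if the expert breaks ties at random.

**Quantal Response Experts.** For $\lambda>0$, Lemma 4.1 says that $\mathrm{SubOpt}_r(\pi)=\lambda\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^r})$. Suppose that $\pi^E=\pi^{r^*}$ with $r^*\in\mathcal R$, so that $\hat\Delta(r^*)=0$. Any maximum likelihood estimate $\hat r$ has $\hat\Delta(\hat r)\le0$. Theorems 4.3 and 5.1 then give
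$$\mathrm{KL}(\mathbb P^{\pi^E}\|\mathbb P^{\pi^{\hat r}})\le3\varepsilon_N/\lambda,\qquad \mathrm{KL}(\mathbb P^{\hat\pi}\|\mathbb P^{\pi^E})\le6\varepsilon_N/\lambda .$$
Both bounds are $\tilde O((1+1/\lambda)dH/N)$, although a single action may have probability $e^{-\Omega(H/\lambda)}$.

## 6 Extension to Imitation with Suboptimal Expert

Let $\lambda=0$ in this section. To remove the factor $3$ in Theorem 5.1, we match suboptimalities on the square-root scale.

> **Algorithm 2: Suboptimality Matching**
>
> 1. Form the score $\mathcal L(\cdot)$ from the data.
> 2. Output $\hat\pi\in\arg\min_\pi\ \sup_{r\in\mathcal R}\ \big|\sqrt{\mathrm{SubOpt}_r(\pi)}-\sqrt{\mathcal L(r)}\big|$.

**Theorem 6.1 (Imitation Error for Suboptimality Matching).** For every expert, with probability at least $1-\delta$,
$$|J_r(\pi^E)-J_r(\hat\pi)|\le8\sqrt{\varepsilon_N\,\Delta(r)}+16\,\varepsilon_N\qquad\text{for all }r\in\mathcal R.$$

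*Proof.* The proof is in Appendix C.2. ∎

For a deterministic expert in a tabular MDP, the bound is $\tilde O(\sqrt{\Delta(r)SH/N}+SH/N)$. Neither term of this uniform guarantee can be improved by more than logarithms.

**Theorem 6.2 (Lower Bound).** Let $S\ge4$, let $L$ be an integer with $1\le L\le H/4$, and let $N\ge SL$. Put $\Delta_0=SHL/N$. There is an MDP with $S$ states and two actions in which every learner satisfies the following.

- **(i)** For some deterministic expert,
$$\mathbb E_{\rm data}\sup_{r:\ \Delta(r)\le\Delta_0}\big[J_r(\pi^E)-J_r(\hat\pi)\big]\ge\frac1{900}\sqrt{\frac{\Delta_0SH}{N}}.$$
- **(ii)** If $L=1$, there are a reward $r$ and a deterministic expert optimal for it with $\mathbb E_{\rm data}[J_r(\pi^E)-J_r(\hat\pi)]\ge SH/(512N)$.

*Proof.* The proof is in Appendix C.3. ∎

The rate in (ii) is due to Rajaraman et al. (2020), and we include it for completeness. Part (i) repeats a construction in the spirit of Rajaraman et al. (2021a) over shorter periods. At $L\asymp H$ it reaches $SH^{3/2}/N$. For deterministic experts with $\Delta(r)\gg SH^2/N$, the earlier bound $SH^{3/2}/N$ is better than ours.

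## 7 Conclusion

With known dynamics, the error of imitating a rational expert grows only linearly with the horizon, up to logarithms. The extra factor $\sqrt H$ in the worst case is caused by the expert's own mistakes, and Theorem 6.1 quantifies their cost. We do not know whether these rates can be attained in time polynomial in $S$, or which logarithmic factors are needed.

## A Technical Ingredients

### A.1 Proof of Lemma 4.2

Write $X=X_I^U$, $G=G_I^r$, $\Sigma=X+G$ and $B=2\kappa|I|$. Every summand of $X$ and $G$ lies in $[0,\kappa H]$, so $\Sigma\le BH$.

**Step 1. The Difference Is the Drift of a Bounded Process.** Let $D_h=U_h-V_h^r$. By (1), $\|D_h\|_\infty\le\|D_{h+1}\|_\infty+\kappa$, and hence $\|D_h\|_\infty\le1+\kappa(q-h)$. For $p\le h\le q$, define
$$W_h=D_h(s_h)-\sum_{l=p}^{h-1}r_l(s_l,a_l),\qquad\text{so that}\quad |W_h|\le1+\kappa|I|\le B.$$
Let $\mathcal F_h$ be generated by the trajectory up to $(s_h,a_h)$. Let $z_h$ be the $h$-th summand of $X$ minus that of $G$. The Bellman equation gives
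$$z_h=D_h(s_h)+r_h(s_h,a_h)-P_hD_{h+1}(s_h,a_h)=W_h-\mathbb E[W_{h+1}\mid\mathcal F_h].$$
Thus $|z_h|\le2B$, which proves the claim for $|I|=1$. Since all summands of $X$ and $G$ are nonnegative, we also have $\sum_{h\in I}|z_h|\le\Sigma$.

**Step 2. An Exponential Supermartingale.** Let $|t|\le1/(2B)$, so that $1+tW_h\in[\frac12,\frac32]$. Then
$$\mathbb E[1+tW_{h+1}\mid\mathcal F_h]=(1+tW_h)\Big(1-\frac{tz_h}{1+tW_h}\Big)\le(1+tW_h)\,e^{-tz_h+2t^2B|z_h|}.$$
Here we used $1-u\le e^{-u}$ and $|1/(1+tW_h)-1|\le2|t|B$. It follows that
$$(1+tW_h)\exp\Big(\sum_{l=p}^{h-1}\big(tz_l-2t^2B|z_l|\big)\Big)$$
is a supermartingale. Comparing $h=p$ with $h=q$ gives $\mathbb E\exp\big(t(X-G)-2t^2B\Sigma\big)\le3$.

**Step 3. Tuning.** Apply Markov's inequality with $t=\pm1/(jB)$ for $j=2,\dots,H$. With probability at least $1-6He^{-y}$,
$$|X-G|\le2\Sigma/j+jBy\qquad\text{for all these }j.$$
If $\Sigma\le4By$, then $(\sqrt X-\sqrt G)^2\le4By$. Otherwise take $j=\lceil\sqrt{\Sigma/(By)}\rceil$. This lies in $\{2,\dots,H\}$ and is at most $\frac32\sqrt{\Sigma/(By)}$. We get $|X-G|\le4\sqrt{\Sigma By}$, and therefore
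$$(\sqrt X-\sqrt G)^2\le(X-G)^2/\Sigma\le16By=32\kappa|I|y.\qquad∎$$

### A.2 A Concentration Inequality without a Range Term

**Lemma A.1.** Let $Y$ and $M\ge0$ be functions of the trajectory, and let $\theta>0$. Suppose that
$$\mathbb P\big[Y^2>\theta^2(1+x)M\big]\le e^{-2x}/N\qquad\text{for all }x\ge0.$$
Then for any $\alpha,\beta>0$, with probability at least $1-2e^{3-\beta}$,
$$|(\hat{\mathbb E}-\mathbb E)Y|\le\alpha(\hat{\mathbb E}+\mathbb E)M+\frac{\theta^2\beta}{\alpha N}.$$

*Proof.* Let $\chi$ be the least $x\ge0$ with $Y^2\le\theta^2(1+x)M$. Integrating its tail gives $\mathbb E\chi\le\mathbb Ee^\chi-1\le1/N$. Let $\bar Y$ be $Y$ clipped to $[-\theta\sqrt M,\theta\sqrt M]$. For every real $t$,
$$|t(Y-\bar Y)|\le|t|\theta\sqrt{\chi M}\le\chi+t^2\theta^2M/4. \tag{3}$$
For every real $u$ we have $e^{u-u^2/2}\le\min\{e^{1/2},\,1+u+u^2/2\}$. The second bound holds because
$$(1+u+u^2/2)\,e^{-u+u^2/2}\ge(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4.$$
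Together with (3) and $\bar Y^2\le\theta^2M$, this yields
$$e^{tY-t^2\theta^2M}\le e^{\chi}e^{t\bar Y-t^2\bar Y^2/2}\le1+t\bar Y+t^2\bar Y^2/2+e^{1/2}(e^\chi-1).$$
Taking expectations and using (3) again,
$$\mathbb Ee^{tY-t^2\theta^2M}\le\exp\big(t\,\mathbb EY+t^2\theta^2\,\mathbb EM+3/N\big).$$
Multiply over the $N$ trajectories and apply Markov's inequality with $t=\pm\alpha/\theta^2$. ∎

### A.3 One-Step Likelihood Bounds

Put $w=\kappa\iota$. For a fixed $r$, define
$$\xi_h=-\lambda\log\pi_h^E(a_h\mid s_h),\qquad \ell_h=g_h^r(s_h,a_h)-\xi_h,\qquad m_h=\frac{\ell_h^2}{2\lambda+|\ell_h|},$$
with $0/0=0$. Then $\Delta(r)=\mathbb E\sum_h\ell_h$ and $\hat\Delta(r)=\hat{\mathbb E}\sum_h\ell_h$. If $\lambda=0$, simply $\xi_h=0$ and $m_h=\ell_h=g_h^r(s_h,a_h)$.

**Lemma A.2.** The following hold.

- **(i)** $\sum_h\mathbb Em_h\le\Delta(r)$.
- **(ii)** $\ell_h\le m_h+2\lambda$, and $\min\{|\ell_h|,b\}^2\le(b+2\lambda)m_h$ for all $b>0$.
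- **(iii)** $\mathbb P[\xi_h>w]\le\delta/(18HN)$ and $\mathbb E(\xi_h-w)_+\le w/(18N)$.

*Proof.* All three claims are immediate for $\lambda=0$, so let $\lambda>0$.

For (i), we use $e^{-x}-1+x\ge x^2/(2+|x|)$. This is clear for $x\le0$, and for $x\ge0$ it is equivalent to $\tanh(x/2)\le x/2$. Apply it at $x=\ell_h/\lambda$. Since $\mathbb Ee^{-\ell_h/\lambda}=\mathbb E[\pi_h^r/\pi_h^E]\le1$, we obtain $\mathbb Em_h\le\mathbb E\ell_h$.

For (ii), the function $x^2/(2\lambda+x)$ is increasing on $x\ge0$ and is at least $x-2\lambda$.

For (iii), the actions of probability below $e^{-y}$ have total probability at most $Ae^{-y}$. Thus $\mathbb P[\xi_h>\lambda y]\le Ae^{-y}$. Both bounds follow, because $w\ge\lambda\iota$ and $Ae^{-\iota}=\delta/(18HN)$. ∎

## B Proof of Theorem 4.3

We may assume that $H=2^K$ with $K\ge1$. To arrange this, append at most $H$ steps in which rewards vanish, the state stays fixed, and the expert acts uniformly. On these steps $\ell_h=0$, and on the original steps all value functions shift by a common constant. So $\Delta$, $\hat\Delta$ and $d$ are unchanged, and $\varepsilon_N$ changes by a bounded factor.

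Now $\iota\ge4$, so $w\ge4\kappa\ge\max\{4,4\lambda\}$. Put $\beta=2d+2\iota$.

**Step 1. Decomposition over Time Scales.** Fix $r\in\mathcal R$ and its representatives from Definition 3.1. For $0\le k\le K$, split $[H]$ into consecutive windows of length $2^k$. For such a window $I=\{p,\dots,q-1\}$, write $G_I=G_I^r$. Write $X_I=X_I^U$, where $U=V_q^{r^{(q)}}$ if $q\le H$ and $U=0$ if $q=H+1$. Define
$$T_I=\big(X_I-68w|I|\big)_+,\qquad Z_k=\sum_{I:\ |I|=2^k}T_I.$$
The top window has $U=0$, so $Z_K=0$. Let
$$u_h=g_h^{r^{(h)}}(s_h,a_h)-T_{\{h\}}-\min\{\xi_h,w\}.$$
We then have the exact identity
$$\sum_h\ell_h=Z_0+\sum_hu_h+\sum_h\big(g_h^r-g_h^{r^{(h)}}\big)(s_h,a_h)-\sum_h(\xi_h-w)_+. \tag{4}$$
Lemma 4.2 with $y=\iota(1+x)$ shows that, for all $x\ge0$,
$$\mathbb P\Big[\big(\sqrt{X_I}-\sqrt{G_I}\big)^2>32w|I|(1+x)\Big]\le\frac{e^{-2x}}{3N}. \tag{5}$$

**Step 2. The Truncated Scores Have Small Means.** By Lemma A.2(ii), $g_h^r(s_h,a_h)\le m_h+2w+(\xi_h-w)_+$. Also $X_I\le2G_I+2(\sqrt{X_I}-\sqrt{G_I})^2$. Hence
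$$T_I\le2\sum_{h\in I}\big[m_h+(\xi_h-w)_+\big]+2\Big(\big(\sqrt{X_I}-\sqrt{G_I}\big)^2-32w|I|\Big)_+.$$
By (5), the last term has mean at most $32w|I|/(3N)$. Summing over the windows of one scale and using Lemma A.2(i) and (iii),
$$\bar Z:=\max_k\mathbb EZ_k\le2\Delta(r)+11wH/N. \tag{6}$$

**Step 3. Chaining across Scales.** Let $I$ be a window with halves $I'$ and $I''$. Set
$$Y_I=T_{I'}+T_{I''}-T_I,\qquad M_I=T_{I'}+T_{I''}+T_I.$$
Fix $x\ge0$. By (5), with probability at least $1-e^{-2x}/N$, each $J\in\{I,I',I''\}$ satisfies
$$\big|\sqrt{T_J}-\sqrt{G_J}\big|\le\sqrt{68w|J|}+\sqrt{32w|J|(1+x)}\le14\sqrt{w|J|(1+x)}.$$
Since $G_I=G_{I'}+G_{I''}$, the triangle inequality in $\mathbb R^2$ shows that $\sqrt{T_{I'}+T_{I''}}$ is within $14\sqrt{w|I|(1+x)}$ of $\sqrt{G_I}$. The same holds for $\sqrt{T_I}$. Therefore
$$Y_I^2\le2M_I\big(\sqrt{T_{I'}+T_{I''}}-\sqrt{T_I}\big)^2\le1600\,w|I|(1+x)M_I.$$
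So $(Y_I,M_I)$ satisfies the hypothesis of Lemma A.1 with $\theta^2=1600w|I|$.

The pair $(Y_I,M_I)$ is determined by two representatives, those at the midpoint and at the end of $I$. As $r$ ranges over $\mathcal R$, it therefore ranges over at most $e^{2d}$ pairs of functions, and this collection does not depend on the data. Apply Lemma A.1 to every such pair, for every $I$ and every $\alpha=1/(4Kj)$ with $j\in[N]$. The total failure probability is at most $2HNe^{2d+3-\beta}\le\delta/3$.

On the complementary event, sum over the $H/2^k$ windows of length $2^k$. For all $r$, all $j$ and all $k\ge1$,
$$\big|(\hat{\mathbb E}-\mathbb E)(Z_{k-1}-Z_k)\big|\le\alpha(\hat{\mathbb E}+\mathbb E)(Z_{k-1}+Z_k)+\frac{1600wH\beta}{\alpha N}.$$
Let $\Gamma=\max_k|(\hat{\mathbb E}-\mathbb E)Z_k|$. The first term on the right is at most $\alpha(4\bar Z+2\Gamma)$. Since $Z_K=0$, adding at most $K$ of these inequalities gives
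$$\Gamma\le\frac{\bar Z}{j}+\frac\Gamma2+\frac{6400\,jK^2wH\beta}{N}.$$
Rearranging and using (6),
$$\big|(\hat{\mathbb E}-\mathbb E)Z_0\big|\le\frac{4\Delta(r)}j+\frac{13000\,jK^2wH\beta}{N}. \tag{7}$$

**Step 4. The Finest Scale.** Write $g=g_h^r(s_h,a_h)$ and $v_h=g-T_{\{h\}}-\min\{\xi_h,w\}$. Then $|u_h-v_h|\le1/N$ almost surely. By Lemma 4.2, $|X_{\{h\}}-g|\le w$. There are two cases.

- If $T_{\{h\}}=0$, then $g\le69w$ and $v_h=g-\min\{\xi_h,w\}$.
- If $T_{\{h\}}>0$, then $g-T_{\{h\}}\in[67w,69w]$, so $0\le v_h\le g-\min\{\xi_h,w\}$.

In both cases $|v_h|\le69w$, and $|v_h|\le|\ell_h|$ whenever $\xi_h\le w$. Lemma A.2(ii) and (iii) give $\mathbb Ev_h^2\le70w\,\mathbb Em_h+(69w)^2/(18N)$. Hence
$$|u_h|\le70w,\qquad\mathbb Eu_h^2\le140w\,\mathbb Em_h+600w^2/N.$$

The function $u_h$ is determined by the representatives at steps $h$ and $h+1$. We apply Bernstein's inequality to these at most $He^{2d}$ functions. With probability at least $1-\delta/3$, for all $r$, $h$ and $j\ge1$,
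$$\big|(\hat{\mathbb E}-\mathbb E)u_h\big|\le\sqrt{\frac{2\beta\,\mathbb Eu_h^2}{N}}+\frac{100w\beta}{N}\le\frac{\mathbb Em_h}{j}+\frac{205\,jw\beta}{N}. \tag{8}$$

**Step 5. Combining the Bounds.** By Lemma A.2(iii), with probability at least $1-\delta/3$ we have $\xi_h\le w$ at every step of every observed trajectory. The last two sums in (4) then contribute at most $2H/N+wH/N$ to $|\hat\Delta(r)-\Delta(r)|$.

Let $\varepsilon'=14000K^2wH\beta/N$. Combining (4), (7), (8) and Lemma A.2(i), with probability at least $1-\delta$,
$$|\hat\Delta(r)-\Delta(r)|\le5\Delta(r)/j+j\varepsilon'\qquad\text{for all }r\in\mathcal R\text{ and }j\in[N].$$
Choose $j=\max\{1,\lceil\sqrt{\Delta(r)/\varepsilon'}\rceil\}$. This is at most $N$, since $\Delta(r)\le\kappa H\le N\varepsilon'$. The right side is then at most $6\sqrt{\varepsilon'\Delta(r)}+\varepsilon'$. The theorem follows once $c_0$ is large enough that $\varepsilon_N\ge36\varepsilon'$. ∎

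## C Proofs for Rational and Suboptimal Experts

### C.1 Proof of Theorem 5.1

Work on the event of Theorem 4.3. Since $\sqrt{\varepsilon_N\Delta}\le(\Delta+\varepsilon_N)/2$, every $r\in\mathcal R$ satisfies
$$\Delta(r)\le2\hat\Delta(r)+3\varepsilon_N,\qquad2\hat\Delta(r)\le3\Delta(r)+3\varepsilon_N.$$
The functions $\mathcal L$ and $\hat\Delta$ differ by a constant, so $\hat\pi$ also minimizes $\sup_r\{\mathrm{SubOpt}_r(\pi)-2\hat\Delta(r)\}$. By the first inequality, this objective is at most $3\varepsilon_N$ at $\pi^E$, and hence at $\hat\pi$. The second inequality finishes the proof. ∎

### C.2 Proof of Theorem 6.1

Here $\mathcal L=\hat\Delta\ge0$. On the event of Theorem 4.3, we claim that $|\sqrt{\mathcal L(r)}-\sqrt{\Delta(r)}|\le2\sqrt{\varepsilon_N}$ for all $r$. This is trivial if $\sqrt{\mathcal L(r)}+\sqrt{\Delta(r)}\le\sqrt{\varepsilon_N}$. Otherwise it follows on dividing the bound of Theorem 4.3 by that sum.

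The objective of Algorithm 2 is thus at most $2\sqrt{\varepsilon_N}$ at $\pi^E$, and hence at $\hat\pi$. So
$$\big|\sqrt{\mathrm{SubOpt}_r(\hat\pi)}-\sqrt{\Delta(r)}\big|\le4\sqrt{\varepsilon_N}.$$
Multiply by $\sqrt{\mathrm{SubOpt}_r(\hat\pi)}+\sqrt{\Delta(r)}\le2\sqrt{\Delta(r)}+4\sqrt{\varepsilon_N}$. The claim follows because $\mathrm{SubOpt}_r(\hat\pi)-\Delta(r)=J_r(\pi^E)-J_r(\hat\pi)$. ∎

### C.3 Proof of Theorem 6.2

**Step 1. Construction.** Take $m=\lfloor S/4\rfloor\ge S/8$ disjoint copies of four states: an idle state, a fork, and two tracks labelled $\pm1$. Any remaining states are unused. The episode starts at the idle state of a uniformly random copy. Time is divided into $n=\lfloor H/(4L)\rfloor\ge H/(8L)$ periods of length $4L$, and the agent idles during any leftover steps.

Each period begins at the idle state. Let $\eta=m/(2N)$, so that $L\eta\le1$. At step $i\le L$ of a period, an idle agent moves to the fork with probability $\eta/(1-(i-1)\eta)$. At all other times it stays idle. At the fork, action $\pm1$ leads to track $\pm1$. The agent stays there until the period ends, and then returns to the idle state.

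Call a pair $b=(\text{copy},\text{period})$ a *block*. Under any policy, the fork $(b,i)$ entered from step $i$ of block $b$ is visited with probability $1/(2N)$.

For $\sigma\in\{\pm1\}^{mn}$, let $r_\sigma$ pay $1$ on track $\sigma_b$ during the last $L$ steps of block $b$, and $0$ elsewhere. Let $y^\pi_{b,i}$ be the mean action of $\pi$ given a visit to fork $(b,i)$. Then
$$J_{r_\sigma}(\pi)=\frac L{4N}\sum_{b}\sum_{i=1}^L\big(1+\sigma_b\,y^\pi_{b,i}\big).$$
In particular, $\Delta(r_\sigma)\le mnL^2/(2N)\le\Delta_0$ for every $\sigma$ and every expert.

**Step 2. A Random Expert.** Draw the expert's actions $y_{b,i}$ as independent uniform signs, and write $\hat y=y^{\hat\pi}$. Let $n_b$ be the number of forks in block $b$ that the data never visit. Its mean is $L(1-\frac1{2N})^N\ge L/2$. Given the data and the learner's randomness, the signs at these forks are still independent and uniform.

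A sum $R$ of $n_b$ such signs is symmetric and has $\mathbb ER^4\le3n_b^2$. By symmetry and Hölder's inequality, every constant $c$ satisfies
$$\mathbb E|c+R|\ge\mathbb E|R|\ge\sqrt{n_b/3}\ge n_b/\sqrt{3L}.$$
Taking expectations over the expert and the data,
$$\mathbb E\max_\sigma\big[J_{r_\sigma}(\pi^E)-J_{r_\sigma}(\hat\pi)\big]=\frac L{4N}\sum_b\mathbb E\Big|\sum_i(y_{b,i}-\hat y_{b,i})\Big|\ge\frac{mnL^{3/2}}{8\sqrt3\,N}\ge\frac{SH\sqrt L}{900N}.$$
Some fixed expert attains at least this average, which proves (i).

For (ii), let $L=1$ and $\sigma_b=y_{b,1}$, so that the expert is optimal. The loss is $\frac1{4N}\sum_b(1-y_{b,1}\hat y_{b,1})$. Every summand is nonnegative, and it has conditional mean $1$ at an unvisited fork. The expected loss is therefore at least $mn/(8N)\ge SH/(512N)$. Again some fixed expert attains this. ∎

### C.4 Computation for a Fixed Number of States

Let $\lambda=0$. We run Algorithm 1 with the finite class $\mathcal R'$ of rewards whose $Q$-functions take values in $\frac1{3N}\mathbb Z$.

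This preserves the rate. Given any $r$, round the $Q$-function of $(1+r)/3$ down to the grid and call the result $Q'$. It is the $Q$-function of the reward $r'_h=Q'_h-P_h\max_aQ'_{h+1}$. This reward is within $1/(3N)$ of $(1+r)/3$, so it belongs to $\mathcal R'$. Moreover $|3g_h^{r'}-g_h^r|\le1/N$. Lemma 4.1 and Theorem 5.1 then give
$$\mathrm{SubOpt}_r(\hat\pi)\le3\Delta(r)+18\varepsilon_N+4H/N.$$

Let $\mu$ be the occupancy measure of $\pi$, and let $\hat\mu$ be the empirical one. The objective of Algorithm 1 is
$$\max_{r\in\mathcal R'}\sum_h\langle g_h^r,\ \mu_h-2\hat\mu_h\rangle,$$
which is convex and piecewise linear in $\mu$.

The maximum is a longest path in a layered graph whose vertices at layer $h$ are the at most $(3HN+1)^S$ grid vectors $V_h$. The weight of an edge $(V_h,V_{h+1})$ is the maximum of the $h$-th term over grid functions $Q_h$ with $\max_aQ_h=V_h$ and $0\le Q_h-P_hV_{h+1}\le1$. The edge is absent if there is no such $Q_h$. This maximization separates over states, and then over actions once a greedy action is fixed.

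We can therefore evaluate the objective and a subgradient at any $\mu$. The ellipsoid method minimizes it over the occupancy polytope in time polynomial in $A$, $(HN)^S$ and the encoding length of the dynamics.
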